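# Gaussian Width and Hessian Trace Bound the Communications of Distributed Composite Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nonsmooth regularizers produce solutions with few nonzero entries, few jumps, or low rank. We study how much communication this structure saves in dimension $n$. The smooth part of the objective is convex and $C^2$ with Hessian trace at most $\tau$, and the regularizer is any known closed convex function. If a minimizer lies in a known set of Gaussian width $\omega$, then $\tilde O(n+\omega\sqrt{\tau/\varepsilon})$ real numbers per worker give accuracy $\varepsilon$ with probability $0.9$. Under quadratic growth with modulus $\mu$, the expected cost is $\tilde O(n+\sqrt{s\tau/\mu})$, where $s$ is the dimension of the structure of the solution. This requires no separability, no nondegeneracy, and no knowledge of $s$. For $\ell_1$ regularization and $2n\le\tau/\mu\le s^3$, the bound is worst-case optimal, up to logarithms, among methods exchanging directional derivatives. We assume shared randomness and exact arithmetic, and do not bound local computation.**

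## I. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+g(x),\qquad f=\sum_{i=1}^M f_i, \tag{1}$$

where worker $i$ holds the smooth function $f_i$ and all machines know the convex regularizer $g$. In a *query* $(y,u)$, each worker sends $\langle\nabla f_i(y),u\rangle$ to a master, which broadcasts the sum. The machines share a random seed, so each of them can reproduce the master's computations. A query thus costs one real number per worker in each direction, and projecting a gradient onto a subspace of dimension $r$ costs $r$ queries.

Grishchenko, Iutzeler and Malick [12], [13] proposed to reduce communications by adapting such subspaces to the structure that $g$ enforces. For $L$-smooth, $\mu$-strongly convex $f$, their global guarantee amounts to at least $n(L/\mu)\log(1/\varepsilon)$ queries, up to constants. It improves only once the structure is identified, which happens at an unknown time. This leaves open how much the structure saves over the whole run.

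For general $g$, accelerated variance reduction with uniform sampling needs $O(n\sqrt{L/\mu}\log(1/\varepsilon))$ queries [14] (see also [15]). Finer bounds hold when the master knows smoothness matrices [20]. Rates governed by the trace or the diagonal of the Hessian are known for zero or separable $g$ (see e.g. [3], [11], [21]), but they do not use the structure of the solution. The closest result is that of Dvurechensky, Gorbunov and Gasnikov [10], who use $\tilde O(\|x^\star\|_1\sqrt{nL/\varepsilon})$ directional derivatives when $g=0$. Dorn et al. [9] proved a matching lower bound, and left open the sharp complexity for general regularizers.

In this work, we show that for every convex regularizer

$$\tilde O\big(n+\sqrt{s\tau/\mu}\,\big)$$

queries suffice from the start, under the trace bound $\tau$ and quadratic growth $\mu$ (Corollary 1). Here $s$ is the number of nonzero entries of the solution, its number of constant pieces, or its rank times its larger side. The best constants satisfy $L\le\tau\le nL$, so the second term is smaller than $n\sqrt{L/\mu}$ by a factor between $\sqrt{n/s}$ and $n/\sqrt s$. For example, take the averaged logistic loss on unit-norm data and $g=\lambda\mathbf{TV}+\frac\mu2\|\cdot\|^2$. Then $\tau=1/4$ and the cost is $\tilde O(n+\sqrt{s/\mu})$.

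The result follows from a bound that holds for every set of candidate solutions (Theorem 1). Section IV gives lower bounds and the ranges in which they match. Our guarantees concern the volume of communication only: the local steps are expensive, and the number of rounds is comparable to the number of queries.

## II. Algorithm

We write $\|u\|_B^2=\langle u,Bu\rangle$ and $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. The Gaussian width of a compact set $A$ is $\omega(A)=\mathbb E\max_{u\in A}\langle\xi,u\rangle$, where $\xi$ is standard Gaussian.

**Assumption 1.** The function $f$ is convex and $C^2$ on $\mathbb R^n$, with $\operatorname{tr}\nabla^2f\le\tau$ for a known $\tau>0$. The function $g$ is convex, proper and lower semicontinuous.

**Theorem 1** (Width bound)**.** *Let Assumption 1 hold, and let a known compact set $A$ contain a minimizer $x^\star$ of (1). Put $S=\omega(A)\sqrt{\tau/\varepsilon}$. There is a method making at most*

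$$O\Big(\big(n\log(2+S)+S\big)\log(2+S)\log(2n)\Big)$$

*queries whose output satisfies $F(\hat x)-F(x^\star)\le\varepsilon$ with probability at least $0.9$. The implicit constant is universal.*

### A. Reduction to a convex body

We may assume that $A$ is not a singleton. Rescale $F$ and $x$ so that $\varepsilon=1$ and $\tau=\omega(A)^2=S$, and put $S_1=\max(1,S)$ and $\chi=7S_1^2$. Comparing $A$ with two of its points gives $(\operatorname{diam}A)^2\le2\pi S_1$.

Choose $\bar x\in A\cap\operatorname{dom}g$, and let $B$ be the ball of radius $\operatorname{diam}A$ around it. Obtain $\nabla f(\bar x)$ with $n$ queries. Set $\tilde f=D_f(\cdot,\bar x)$, and let $\tilde g$ be $g+\langle\nabla f(\bar x),\cdot\rangle$ shifted so that $\min_B\tilde g=0$. Then $F-\tilde f-\tilde g$ is constant and $0\le\tilde f\le\chi/2$ on $B$. In particular, $\tilde g(x^\star)\le\chi/2$. It therefore suffices to minimize $\tilde f(x)+\chi t$ to accuracy $1$ over

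$$K=\{(x,t):x\in B,\ \tilde g(x)\le\chi t,\ t\le1\}.$$

A minimizer lies in $(A\times[0,1])\cap K$, whose width is at most $2\sqrt{S_1}$.

We work in the affine hull of $K$, which does not increase Hessian traces. If this hull is a line, then $K$ is a vertical segment and $x^\star$ is known. Otherwise, after renaming the data, we must minimize a convex $C^2$ function $f$ over a convex body $K\subset\mathbb R^n$, with $n\ge2$. A minimizer $x^\star$ lies in a known compact set $A\subset K$, and $\Lambda=400S_1$ satisfies

$$\operatorname{tr}\nabla^2f\le\Lambda,\quad(\operatorname{diam}K)^2\le\Lambda,\quad100\,\omega(A)^2\le\Lambda,\quad\max_Kf-\min_Kf\le\Lambda^2. \tag{2}$$

The rest of this section treats this problem.

### B. Two potentials

The regularizer is represented by the entropic barrier $b$ of $K$, which is the conjugate of $\theta\mapsto\log\int_Ke^{\langle\theta,x\rangle}dx$. It is an $n$-self-concordant barrier [6], [7], and so

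$$\|\nabla b(x)\|^2_{\nabla^2b(x)^{-1}}\le n,\qquad\langle\nabla b(x),u-x\rangle\le n\quad(u\in K). \tag{3}$$

We use the following standard properties of a self-concordant function $\varphi$ [18, Ch. 5]. Let $B=\nabla^2\varphi(y)$ and $t=\|x-y\|_B$. For $x$ in the domain,

$$\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\ge t^2/(1+t). \tag{4}$$

Every $x$ with $t<1$ is in the domain and satisfies

$$(1-t)^2B\preceq\nabla^2\varphi(x)\preceq(1-t)^{-2}B,\qquad\|\nabla\varphi(x)-\nabla\varphi(y)-B(x-y)\|_{B^{-1}}\le\frac{t^2}{1-t}. \tag{5}$$

We also use the thin-shell theorem of Klartag and Lehec [16, Thm. 1.1]: there is a universal $C_0\ge1$ such that $\operatorname{Var}\|Z\|^2\le C_0^2j$ for every isotropic log-concave vector $Z$ in $\mathbb R^j$. The next lemma is a variant of the strong self-concordance studied in [17].

**Lemma 1** (Traces of third derivatives)**.** *If $0\preceq G\preceq\nabla^2b(x)^{-1}$ and $G$ has rank at most $j$, then for all $h$,*

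$$|\operatorname{tr}(G\,\nabla^3b(x)[h])|\le C_0\sqrt j\,\|h\|_{\nabla^2b(x)}.$$

*Proof.* Let $X$ have density proportional to $e^{\langle\nabla b(x),\cdot\rangle}$ on $K$. Its mean is $x$ and its covariance is $C=\nabla^2b(x)^{-1}$. Put $Z=C^{-1/2}(X-x)$ and $G'=C^{-1/2}GC^{-1/2}$. Differentiating the conjugacy relation gives

$$\operatorname{tr}(G\,\nabla^3b(x)[h])=-\mathbb E\big[\langle C^{-1/2}h,Z\rangle\langle Z,G'Z\rangle\big].$$

The matrix $G'$ is a convex combination of orthogonal projections of rank at most $j$, and marginals of $Z$ are isotropic and log-concave. So $\langle Z,G'Z\rangle$ has standard deviation at most $C_0\sqrt j$. Since $Z$ is centered, Cauchy–Schwarz concludes. ∎

The structure is represented by the smoothed support function

$$\Psi(\zeta)=\mathbb E\max_{u\in A}\langle\zeta+\sigma\xi,u\rangle,\qquad\sigma=1/(10\sqrt\Lambda).$$

This function is smooth and convex. If $u_\xi$ denotes the maximizer, then $\nabla\Psi(\zeta)=\mathbb Eu_\xi$. Gaussian integration by parts, as in [2], gives $\operatorname{tr}\nabla^2\Psi(\zeta)=\sigma^{-1}\mathbb E\langle\xi,u_\xi\rangle\le\omega(A)/\sigma$. Hence

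$$\nabla\Psi(\zeta)\in K,\qquad\operatorname{tr}\nabla^2\Psi\le\Lambda,\qquad\Psi(0)\le1/100. \tag{6}$$

### C. The method

Set $\rho=1/(100C_0)$, $c=\rho/100$, $J=\ln(100\Lambda^2)$, and

$$\gamma=\frac c{\max(\Lambda,300nJ)},\quad\alpha=1-\frac\gamma2,\quad T=\Big\lceil\frac{2J}\gamma\Big\rceil,\quad\Delta_k=\alpha^{k-T},\quad\beta_k=\frac{\gamma\Delta_k}c.$$

The routine $\mathtt{Sketch}(p)$ estimates a vector $p$ from two projections.

1. Obtain $P_0p$, where $P_0$ projects onto a uniformly random subspace of dimension $r_0=\min\{n,\lceil22\ln(9n)\rceil\}$.
2. Set $r=\min\{n,\ r_0+\lceil8n^2\|P_0p\|^2/(r_0\rho^2)\rceil\}$.
3. Obtain $\tilde p=(n/r)Pp$, where $P$ projects onto a fresh uniformly random subspace of dimension $r$.
4. Return $\hat p=\tilde p$ if $\|\tilde p\|\le\rho$, and $\hat p=0$ otherwise.

**Algorithm 1** Accelerated Barrier Subspace Descent

1: [M] $x^0=\arg\min b$, $\ \zeta^0=0$

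2: **for** $k=0,\dots,T-1$, with $\beta=\beta_k$, **do**

3: [M] $z=\nabla\Psi(\zeta^k)$

4: [M] Solve $y+\beta\nabla b(y)=x^k+\beta\nabla b(x^k)+\gamma(z-y)$ for $y$

5: [M] $H=\beta\nabla^2b(y)$, $\ \Sigma=(I+H)^{-1}$

6: [W$_i$, M] $\hat p=\mathtt{Sketch}(p)$, where $p=\alpha\gamma\beta^{-1/2}\Sigma^{1/2}\big(\nabla f(y)+\beta\nabla b(y)\big)$

7: [M] $x^{k+1}=\mathbf{prox}_{\beta b}\big(y+\beta\nabla b(y)+\delta\big)$, where $\delta=-\sqrt\beta\,\Sigma^{-1/2}\hat p$

8: [M] $\zeta^{k+1}=\alpha\big(\zeta^k-\beta\nabla b(y)+\beta\nabla b(x^k)\big)+x^{k+1}-y$

9: **end for**, and return $x^T$

Steps marked [M] need no communication. Line 4 is a proximal step for $b$, so it has a unique solution. In line 6, each inner product $\langle p,u\rangle$ costs one query, in the direction $\Sigma^{1/2}u$.

The matrix $\Sigma$ is the Jacobian of $\mathbf{prox}_{\beta b}$, so the queried subspaces adapt to the regularizer at every iteration. Sampling in the geometry of a barrier goes back to [1]. Coupling a Euclidean step with a mirror step suited to the solution is the idea of [10], and the barrier increment in line 8 resembles Hessian-driven damping [4]. In line 8, the momentum receives the displacement $x^{k+1}-y$ rather than the estimate $\delta$. The noise in $\delta$ can be arbitrarily large near the boundary of $K$, whereas the noise in the displacement is controlled by traces.

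### D. Analysis

We first describe the estimator, then its effect through the proximal operator, and then a full iteration.

**Lemma 2** (Estimator)**.** *Let $0<\|p\|\le\rho$, and split $\hat p=\hat p_\parallel+\hat p_\perp$ along $p$ and $p^\perp$. Given $\hat p_\parallel$ and $\|\hat p_\perp\|$, the vector $\hat p_\perp$ is uniform on a sphere of $p^\perp$. Moreover, $\mathbb E\hat p=\vartheta p$ with $1-\|p\|/\rho\le\vartheta\le1$, and*

$$\mathbb E\|\hat p_\parallel\|\le\|p\|,\quad\mathbb E\|\hat p_\parallel\|^2\le3\|p\|^2,\quad\mathbb E\|\hat p_\perp\|^2\le(n-1)\|p\|^2,\quad\mathbb E\|\hat p\|^2\le n\|p\|^2.$$

*The expected number of queries is at most $2r_0+1+8n\|p\|^2/\rho^2$.*

If $p=0$, then $\hat p=0$ and we put $\vartheta=1$.

*Proof.* The law of $\hat p$ is invariant under orthogonal maps fixing $p$, which gives the first claim. Put

$$Y_0=\frac{n\|P_0p\|^2}{r_0\|p\|^2},\qquad Y=\frac{n\|Pp\|^2}{r\|p\|^2}.$$

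The moments of the Beta distribution give $\mathbb EY_0=\mathbb E[Y\mid r]=1$ and $\mathbb E[Y^2\mid r]\le3$. Since $\tilde p_\parallel=Yp$ and $\|\tilde p\|^2=(n/r)Y\|p\|^2$, the moment bounds and the cost follow.

Let $\pi$ be the probability of the event $\|\tilde p\|>\rho$. This event forces $r<n$ and $Y>8Y_0$, hence $Y_0<1/2$ or $Y>4$. By [8, Lemma 2.2], for a projection of rank $j$, the lower tail of this normalized ratio at $t<1$ and its upper tail at $t>1$ are at most $\exp(\frac j2(1-t+\ln t))$. So $\pi\le2/(9n)^2$.

Markov's inequality also gives $\pi\le3n^2\|p\|^4/\rho^4$. Multiplying the two bounds yields $3\pi\le\|p\|^2/\rho^2$. Finally, $1-\vartheta=\mathbb E[Y\mathbf 1_{\|\tilde p\|>\rho}]\le\sqrt{3\pi}$. ∎

We now fix an iteration and condition on the past. We write $x,\zeta,x^+,\zeta^+$ for $x^k,\zeta^k,x^{k+1},\zeta^{k+1}$, and put $e=x^+-y$ and $W=\sqrt\beta\|p\|$.

**Lemma 3** (Averaging through the proximal operator)**.** *Suppose $\|p\|\le\rho$.*

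*(a) The bias $\eta=\mathbb E[e-\Sigma\delta]$ satisfies $|\langle\eta,u\rangle|\le3C_0\rho WN(u)$ for all $u$, where $N(u)=\min(\|u\|_\Sigma,\|u\|_H)\le\|u\|$.*

*(b) If $\ell$ is convex and $C^2$ on $\mathbb R^n$, with $\ell(y)=\min\ell=0$ and $\operatorname{tr}\nabla^2\ell\le\Theta$, then $\mathbb E\ell(x^+)\le9\Theta W^2$.*

*(c) $\mathbb E\langle\delta,e\rangle\le2nW^2$.*

*Proof.* We may assume $p\ne0$. For $\|h\|\le\rho$, define

$$X(h)=\mathbf{prox}_{\beta b}\big(y+\beta\nabla b(y)-\sqrt\beta\,\Sigma^{-1/2}h\big),$$

so that $X(0)=y$ and $X(\hat p)=x^+$. Apply (4) to $b+\|\cdot\|^2/(2\beta)$. With $t=\|X(h)-y\|_{\Sigma^{-1}}/\sqrt\beta$, it gives $t/(1+t)\le\|h\|$. Therefore

$$\|X(h)-y\|\le\|X(h)-y\|_{\Sigma^{-1}}\le\tfrac43\sqrt\beta\,\|h\|. \tag{7}$$

Thus $\langle\delta,e\rangle\le\frac43\beta\|\hat p\|^2$, which proves (c).

Put $\tilde H=\beta\nabla^2b(X(h))$ and $\tilde\Sigma=(I+\tilde H)^{-1}$. By (5) and (7), these matrices are within a factor $2$ of $H$ and $\Sigma$. Implicit differentiation gives

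$$X'=-\sqrt\beta\,\tilde\Sigma\Sigma^{-1/2},\qquad\langle u,X''[w,w]\rangle=-\beta\nabla^3b(X)[\tilde\Sigma u,X'w,X'w].$$

Let $E$ be a subspace of dimension $j$, and let $\mathcal L_E$ be the Laplacian along $E$. The matrix $G=X'P_EX'^\top$ has rank $j$ and satisfies $G\preceq2\beta\tilde\Sigma$. Hence $G\preceq2\beta I$ and $G\preceq2\nabla^2b(X)^{-1}$. Since $\tilde\Sigma\tilde H\tilde\Sigma$ is dominated by both $\tilde\Sigma$ and $\tilde H$, Lemma 1 yields

$$|\langle u,\mathcal L_EX\rangle|\le2C_0\sqrt{j\beta}\,\|\tilde\Sigma u\|_{\tilde H}\le3C_0\sqrt{j\beta}\,N(u). \tag{8}$$

Now condition on $\hat p_\parallel$ and $\varsigma=\|\hat p_\perp\|$, and take $E=p^\perp$ and $j=n-1$. For $t\le\varsigma$, let $B_t$ be the ball of radius $t$ around $\hat p_\parallel$ in $\hat p_\parallel+E$. It lies in $\{\|h\|\le\rho\}$. By the divergence theorem, the mean $\bar\phi(t)$ of a $C^2$ function $\phi$ over the boundary of $B_t$ satisfies

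$$\bar\phi(t)=\phi(\hat p_\parallel)+\int_0^t\frac{t'}j\operatorname*{mean}_{B_{t'}}(\mathcal L_E\phi)\,dt'. \tag{9}$$

For (a), take $\phi(h)=\langle u,X(h)-y-X'(0)h\rangle$, so that $\mathbb E\phi(\hat p)=\langle u,\eta\rangle$. Bound $\phi(\hat p_\parallel)$ by Taylor's formula and (8) on the line $\mathbb Rp$. Bound the integral in (9) by (8) on $E$. This gives

$$|\bar\phi(\varsigma)|\le\tfrac32C_0\sqrt\beta\,N(u)\big(\|\hat p_\parallel\|^2+\varsigma^2/\sqrt j\big).$$

Since $\|\hat p\|\le\rho$, Lemma 2 bounds the expectation of the last factor by $2\rho\|p\|$. This proves (a).

For (b), take $\phi=\ell\circ X$. Since $\nabla^2\ell\preceq\Theta I$, we have $\|\nabla\ell\|^2\le2\Theta\ell$. By (8),

$$\mathcal L_E\phi=\operatorname{tr}(G\nabla^2\ell)+\langle\nabla\ell,\mathcal L_EX\rangle\le2\beta\Theta+3C_0\sqrt{2j\beta\Theta\phi}.$$

Also, (7) gives $\phi(\hat p_\parallel)\le\beta\Theta\|\hat p_\parallel\|^2$. Let $U=\max_{t\le\varsigma}\bar\phi(t)$. From (9), Jensen's inequality and Young's inequality,

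$$\begin{aligned}U&\le\beta\Theta\|\hat p_\parallel\|^2+\frac{\varsigma^2}{2j}\Big(2\beta\Theta+3C_0\sqrt{2j\beta\Theta U}\Big)\\&\le\beta\Theta\|\hat p_\parallel\|^2+\frac{\beta\Theta\varsigma^2}j\Big(1+\tfrac94C_0^2\rho^2\Big)+\frac U2.\end{aligned}$$

So $U\le\beta\Theta(2\|\hat p_\parallel\|^2+3\varsigma^2/j)$, and Lemma 2 gives (b). ∎

The algorithm commutes with translations, so we take $x^\star=0$ in the analysis. Then $\Psi\ge0$, because $0\in A$. Define

$$V_\beta(x)=f(x)-f(0)+\beta\big(n+\langle\nabla b(x),x\rangle\big).$$

By (3), $V_\beta(x)\ge f(x)-f(0)\ge0$, and $V_\beta$ is nondecreasing in $\beta$.

**Lemma 4** (One iteration)**.** *If $\gamma\max(1,V_\beta(x))\le c\beta$, then $\|p\|\le5c$ and*

$$\mathbb E\big[V_\beta(x^+)+\Psi(\zeta^+)\big]\le\alpha\big(V_\beta(x)+\Psi(\zeta)\big)+\gamma\beta n+\frac{1-\alpha}{100}-\frac{\beta\|p\|^2}{2\gamma}.$$

*Proof.* Write $V=V_\beta$ and

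$$d=y-x,\quad q=\beta\big(\nabla b(y)-\nabla b(x)\big),\quad v=\nabla f(y)+\beta\nabla b(y),\quad\bar v=\alpha\gamma v.$$

Then $W=\|\bar v\|_\Sigma$, and line 4 reads $q+d=\gamma(z-y)$. Put $Q^2=\|q\|^2+\|d\|_H^2$. We use $\gamma\Lambda\le c$ and $\gamma n\le c$ throughout.

*Step 1: the moves are short.* Since $y,z\in K$, we have $\|q+d\|^2\le\gamma^2\Lambda\le c^2\beta$. Also $\langle q,d\rangle\ge0$ by convexity of $b$. Hence $\|d\|\le c\sqrt\beta$ and $\langle q,d\rangle\le c^2\beta$. By (4), $\|d\|_{\nabla^2b(y)}\le2c$. Using (4), (5) and $\Sigma\preceq H^{-1}$, we obtain

$$\alpha\langle q,q+d\rangle\ge\tfrac34Q^2,\qquad\|Hd-q\|_\Sigma\le3cQ. \tag{10}$$

The form $\langle\nabla f(0),\cdot\rangle$ is nonnegative on $K$, and $K$ contains the unit ellipsoid of $\nabla^2b(x)$ around $x$. So $\|\nabla f(0)\|_{\nabla^2b(x)^{-1}}\le\langle\nabla f(0),x\rangle\le V(x)$, and $D_f(x,0)\le V(x)$. By (3), (5) and the $\Lambda$-smoothness of $f$,

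$$\|\beta\nabla b(y)\|_\Sigma\le\sqrt{\beta n},\qquad\|\nabla f(0)\|_\Sigma\le2V(x)/\sqrt\beta,$$

$$\|\nabla f(x)-\nabla f(0)\|\le\sqrt{2\Lambda V(x)},\qquad\|\nabla f(y)-\nabla f(x)\|\le c\Lambda\sqrt\beta.$$

These four vectors sum to $v$, so $\|p\|\le c+2c+\sqrt2c+c^2\le5c$. Lemmas 2 and 3 therefore apply, and $\vartheta\ge0.95$.

*Step 2: expansion of the energy.* Convexity of $f$ and $\langle q,d\rangle\ge0$ give

$$V(y)-V(x)\le\langle v,d\rangle+\langle q,y\rangle.$$

Line 7 gives $\beta(\nabla b(x^+)-\nabla b(y))=\delta-e$, so

$$V(x^+)-V(y)\le\langle v,e\rangle+D_f(x^+,y)+\langle\delta-e,y\rangle+\langle\delta,e\rangle.$$

By line 8, $\zeta^+$ is the convex combination of $\zeta-2q$, $\zeta+2e/\alpha$ and $0$ with weights $\alpha/2$, $\alpha/2$ and $1-\alpha$. With (6), this gives

$$\Psi(\zeta^+)\le\alpha\Psi(\zeta)+\frac{1-\alpha}{100}+\langle z,e-\alpha q\rangle+\Lambda\|q\|^2+\frac\alpha2D_\Psi(\zeta+2e/\alpha,\zeta).$$

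Multiply the first inequality by $\alpha$ and add the other two:

$$V(x^+)+\Psi(\zeta^+)\le\alpha\big(V(x)+\Psi(\zeta)\big)+\frac{1-\alpha}{100}+\Big[\frac\gamma2V(y)+\langle\delta,y\rangle\Big]+\mathcal R,$$

where

$$\mathcal R=\langle e-\alpha q,z-y\rangle+\langle v,\alpha d+e\rangle+\Lambda\|q\|^2+\langle\delta,e\rangle+\ell(x^+),$$

$$\ell(u)=D_f(u,y)+\frac\alpha2D_\Psi\big(\zeta+2(u-y)/\alpha,\zeta\big).$$

We have $\mathbb E\delta=-\vartheta\bar v$, $\ \frac12\le\vartheta\alpha\le1$, and $\langle v,y\rangle\ge V(y)-\beta n$. So the bracket has expectation at most $\gamma\beta n$.

*Step 3: the remainder is negative.* Substitute $\mathbb Ee=-\vartheta\Sigma\bar v+\eta$, and use the identity $d-\Sigma(q+d)=\Sigma(Hd-q)$:

$$\begin{aligned}\gamma\,\mathbb E\mathcal R={}&-\alpha\langle q,q+d\rangle-\frac\vartheta\alpha W^2+\langle\bar v,\Sigma(Hd-q)\rangle+(1-\vartheta)\langle\bar v,\Sigma(q+d)\rangle\\&+\langle\eta,q+d+\bar v/\alpha\rangle+\gamma\Lambda\|q\|^2+\gamma\,\mathbb E\big[\langle\delta,e\rangle+\ell(x^+)\big].\end{aligned}$$

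The first and third terms are bounded by (10). The fourth is at most $(\|p\|/\rho)\,W\,c\sqrt\beta=(c/\rho)W^2$. Lemma 3(a), applied separately to $q$, $d$ and $\bar v$, bounds the fifth by $6C_0\rho W(Q+W)$. The function $\ell$ satisfies the hypotheses of Lemma 3(b) with $\Theta=4\Lambda$, so by (b) and (c) the last term is at most $38cW^2$. Altogether,

$$\gamma\,\mathbb E\mathcal R\le-\big(\tfrac34-c\big)Q^2-\Big(\tfrac34-\frac c\rho-6C_0\rho-38c\Big)W^2+(3c+6C_0\rho)WQ.$$

Since $c/\rho=C_0\rho=10^{-2}$ and $c\le10^{-4}$, the right-hand side is at most $-W^2/2$. ∎

*Proof of Theorem 1.* Let $Z_k=(V_{\beta_k}(x^k)+\Psi(\zeta^k))/\Delta_k$. Let $k^*$ be the first index with $Z_k>1$, or $T$ if there is none. For $k<k^*$, Lemma 4 applies, because $\Delta_k\ge1$ and $\gamma\Delta_k=c\beta_k$. Since $\beta_{k+1}\le\beta_k$, it gives

$$\mathbb E[Z_{k+1}\mid\text{past}]\le Z_k+\frac{\gamma^2n}{\alpha c}+\frac{1-\alpha}{100\Delta_{k+1}}-\frac{\|p_k\|^2}{2c}.$$

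Summed over $k<T$, each of the two positive increments is at most $0.01$. Also $Z_0\le0.02$, by (2), (6), $\nabla b(x^0)=0$ and $\Delta_0\ge100\Lambda^2$. Therefore

$$\mathbb EZ_{k^*}+\frac1{2c}\,\mathbb E\sum_{k<k^*}\|p_k\|^2\le0.04.$$

With probability at least $0.96$ we have $Z_{k^*}\le1$. In that case $k^*=T$ and $f(x^T)-f(x^\star)\le\Delta_T=1$.

By Lemma 2, the expected number of queries before $k^*$ is at most $T(2r_0+1)+cn/\rho^2$. Abort the method if it exceeds twenty times this budget. This adds at most $0.05$ to the failure probability. Since $T=O((\Lambda+nJ)J)$, the theorem follows. ∎

## III. Structure without identification

In [12], [13], the structure helps once the iterates have identified it. Theorem 1 uses only the width of the set of candidates, which shrinks in proportion to the distance to the solution. Restarts therefore give a fast rate from the beginning, even if some entries of $x^\star$ are tiny or strict complementarity fails.

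**Assumption 2.** For known $\mu,R>0$, the minimizer satisfies $\|x^\star\|\le R$, and $F(x)-F(x^\star)\ge\frac\mu2\|x-x^\star\|^2$ for all $x$.

We say that a closed set $\mathcal M$ has *effective dimension* at most $\bar s$ if $\omega(\mathcal M\cap B(x,r))\le r\sqrt{\bar s}$ for every ball $B(x,r)$ that meets it.

**Theorem 2** (Structured solutions)**.** *Let Assumptions 1 and 2 hold, and let $x^\star$ lie in a known set $\mathcal M$ of effective dimension at most $\bar s$. Put $S=\sqrt{\bar s\tau/\mu}$ and $I=\lceil\log_2(2+\mu R^2/\varepsilon)\rceil$. Then accuracy $\varepsilon$ is reached with probability at least $3/4$ using at most*

$$O\Big(\big(n\log(2+S)+S\big)\log(2+S)\log(2n)\,I\log(2I)\Big)\quad\text{queries}.$$

*Proof.* Suppose that $x^\star\in B(x,r)$. Apply Theorem 1 with $A=\mathcal M\cap B(x,r)$ and accuracy $\mu r^2/72$, so that its parameter is at most $\sqrt{72}\,S$. A successful run ends within $r/6$ of $x^\star$.

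Among $O(\log(2I))$ independent runs, a majority succeeds with probability at least $1-1/(10I)$. Then some output is within $r/3$ of a majority of the outputs, and any such output is within $r/2$ of $x^\star$. Take it as the next center and halve $r$.

Starting from $B(0,R)$, after $I$ such phases we have $\mu r^2/72\le\varepsilon$, and one more run gives the output. The total failure probability is at most $0.2$. If a step is undefined because the current set misses $x^\star$, the method aborts. ∎

Let $s(x)$ denote one of the following quantities, taken to be at least $1$:

- the number of nonzero entries of $x$, for $\ell_1$ and $\ell_{1,2}$ regularization;
- the number of constant pieces of $x$, for one-dimensional $\mathbf{TV}$;
- $\operatorname{rank}(x)\max(n_1,n_2)$ for $x\in\mathbb R^{n_1\times n_2}$, for the nuclear norm.

**Corollary 1** (Unknown structure)**.** *Under Assumptions 1 and 2, there is a method that is not given $s(x^\star)$, stops almost surely, and always returns an $\varepsilon$-solution. Its expected number of queries is*

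$$\tilde O\Big(n+\sqrt{s(x^\star)\,\tau/\mu}\Big),$$

*where $\tilde O$ hides a polynomial in $\log(2+n+\tau/\mu+\mu R^2/\varepsilon)$.*

*Proof.* Let $\mathcal M_s=\{x:s(x)\le s\}$. A ball $B(x,r)$ meets a subspace of dimension $s$ in a set of width at most $r\sqrt s$, and the maximum of $\langle\xi,u-x\rangle$ over that set is $r$-Lipschitz in $\xi$. By Gaussian concentration, a union of $m$ such subspaces has effective dimension at most $(\sqrt s+\sqrt{2\ln m})^2$. In the first two cases $m\le n^s$, so $\bar s=O(s\log(2n))$.

In the third case, two matrices of rank at most $j$ in $B(x,r)$ differ by at most $2r\sqrt{2j}$ in nuclear norm. Since $\mathbb E\|\xi\|_{\rm op}\le\sqrt{n_1}+\sqrt{n_2}$, we get $\bar s\le32s$.

A candidate $\hat x$ can be checked with $n$ queries. Put $x'=\mathbf{prox}_{g/\tau}(\hat x-\nabla f(\hat x)/\tau)$ and $\mathcal G=\tau(\hat x-x')$. Since $\nabla f$ is $\tau$-Lipschitz, $\partial F(x')$ contains a vector of norm at most $2\|\mathcal G\|$. Quadratic growth and the descent lemma then give

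$$F(x')-F(x^\star)\le8\|\mathcal G\|^2/\mu,\qquad\|\mathcal G\|^2\le2\tau\big(F(\hat x)-F(x^\star)\big).$$

For $i=0,1,\dots$, apply Theorem 2 to $\mathcal M_{\min(2^i,n)}$ with accuracy $\mu\varepsilon/(16\tau)$. Return $x'$ as soon as $8\|\mathcal G\|^2\le\mu\varepsilon$. Every returned point is an $\varepsilon$-solution. Once $2^i\ge s(x^\star)$, each trial is accepted with probability at least $3/4$. Trial $i$ costs $\tilde O(n+\sqrt{2^i\tau/\mu})$, so the expected total is as claimed. ∎

**Remark** (Uneven curvature)**.** Suppose that $x^\star$ is $s$-sparse and that $\partial_{jj}f\le L_j$ for known $L_1\ge\dots\ge L_n>0$. Put

$$\theta=\Big(\frac1s\sum_{j>s}L_j\Big)^{1/2},\qquad\mathcal S=\sum_{j\le s}\sqrt{L_j}+s\theta,\qquad D=\operatorname{diag}\big(\theta+\sqrt{L_j}\,\mathbf 1_{j\le s}\big).$$

In the variable $D^{1/2}x$, the Hessian trace is at most $\mathcal S$. Any $2s$ diagonal entries of $D$ sum to at most $2\mathcal S$, so $D^{1/2}(\mathcal M_s\cap B(x,r))$ has width at most $2r\sqrt{2\mathcal S}\,\mathbb E\|\xi\|_\infty$. Running each phase in this variable gives the cost $\tilde O(n+\mathcal S/\sqrt\mu)$.

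## IV. Lower bounds

Here a *method* is any measurable, adaptive, randomized strategy with a fixed query budget that finds an $\varepsilon$-solution of each admissible instance with probability at least $2/3$. We rely on the following result.

**Fact** (Dorn et al. [9, Thm. 2.1 and Cor. 2.4])**.** *Let $0\le\mu\le L$ and $0<\varepsilon\le Lr^2/32$. Consider quadratics on $\mathbb R^m$ with Hessian between $\mu I$ and $LI$ and a minimizer in $B(0,r)$. Minimizing them to accuracy $\varepsilon$ with probability $2/3$ requires at least*

$$\frac m{4096}\min\Big\{m,\sqrt{L/\mu},\sqrt{Lr^2/\varepsilon}\Big\}$$

*exact function values. The middle term is omitted if $\mu=0$.*

Two values of a quadratic determine a directional derivative, so half of this bound holds for queries.

**Theorem 3** (Both terms are needed)**.** *Let $n\ge2$, $\tau\ge2n\mu$ and $\varepsilon\le\mu R^2/256$. Consider the instances satisfying Assumptions 1 and 2 with $s(x^\star)\le s$, where $s\le n$.*

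*(a) For $g=\lambda\|\cdot\|_1$ with a suitable $\lambda$, every method needs $\Omega(n)$ queries, even when $s=1$.*

*(b) Let $g$ be a multiple of the $\ell_1$, $\ell_{1,2}$, $\mathbf{TV}$ or nuclear (semi)norm, with $0\le g\le\varepsilon$ on $B(0,R)$. For $\ell_{1,2}$, let $s$ be the size of a union of blocks, and for matrices, a multiple of $\max(n_1,n_2)$. Then every method needs $\Omega(\min\{s^2,\sqrt{s\tau/\mu}\})$ queries.*

Thus, for $2n\le\tau/\mu\le s^3$, the complexity of $\ell_1$-regularized problems, in the worst case over $\lambda$, is $n+\sqrt{s\tau/\mu}$ up to logarithms.

*Proof.* (a) By scaling, take $\mu=1$ and $R=\theta/n$, where $\theta=1/100$. Let $\lambda=1-R$ and $f(x)=\frac12\|x-a\|^2$, with $a$ uniform on $[-1,1]^n$. The instance is admissible unless two entries of $a$ exceed $\lambda$ in magnitude, which has probability at most $\theta^2/2$. We have $x^\star=0$ with probability at least $1-\theta$. On the event $\mathcal B=\{\|a\|_\infty>1-R/2\}$, we have $\|x^\star\|>R/2$.

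An $\varepsilon$-solution is within $R/4$ of $x^\star$. A majority vote over a constant number of runs therefore distinguishes $x^\star=0$ from $\|x^\star\|>R/2$, with error at most $\theta^2$ on admissible instances. This test answers "zero" with probability at least $1/2$, and $\mathbb P(\text{"zero"},\mathcal B)\le\frac32\theta^2$.

Suppose that the test makes at most $n/2$ queries. Each query is affine in $a$. So, given the seed and the answers, $a$ is uniform on a section $\mathcal C$ of the cube of dimension at least $n/2$. If the convex set $\mathcal C\setminus\mathcal B$ is nonempty, its dilation by $1+R/4$ about any of its points stays in $\mathcal C$. The conditional probability of $\mathcal B$ is thus at least $1-(1+R/4)^{-n/2}\ge\theta/9$. Hence $\mathbb P(\text{"zero"},\mathcal B)\ge\theta/18>\frac32\theta^2$, a contradiction.

(b) The set $\mathcal M_s$ contains a subspace $E$ of dimension $s$ with $g\circ P_E\le g$: fix a support, a set of blocks, a partition into intervals, or a set of rows or columns. Let the columns of $U$ be an orthonormal basis of $E$. Take a quadratic $\varphi$ as in the Fact, with $m=s$, $L=\tau/(2s)$ and $r=R/2$, and set

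$$f(x)=\varphi(U^\top x)+\tfrac\mu2\|x-P_Ex\|^2.$$

Then $f$ is $\mu$-strongly convex, its Hessian trace is at most $\tau$, and $x^\star\in E$. Comparing with the minimizer of $f$ gives $f(x^\star)\le F(x^\star)\le\min\varphi+\varepsilon$, and so $\|x^\star\|\le R$. Any $\varepsilon$-solution $\hat x$ satisfies $\varphi(U^\top\hat x)\le\min\varphi+2\varepsilon$. The Fact concludes, since $2\varepsilon\le\mu r^2/32$. ∎

The bound in (b) holds even for a method that is told $E$. In the worst case over this class and in this range, not knowing the structure therefore costs only an additive $n$ and logarithmic factors.

Finally, the Gaussian width in Theorem 1 is the right quantity for general symmetric convex sets, in a range of accuracies.

**Theorem 4** (Necessity of the width)**.** *There is a universal $C$ such that the following holds with $\ell_n=C\log^2(2n)$. Let $A=-A$ be compact and convex, and suppose that $S=\omega(A)\sqrt{\tau/\varepsilon}\ge6n\ell_n$. Then, even for $g=0$, every method for the instances of Theorem 1 needs*

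$$\Omega\Big(\min\Big\{\frac S{\ell_n},\ \Big(\frac{\omega(A)}{\ell_n\operatorname{diam}A}\Big)^4\Big\}\Big)\quad\text{queries}.$$

*Proof.* We use two classical facts about a symmetric convex body $\mathcal C\subset\mathbb R^N$ with gauge $\|\cdot\|_{\mathcal C}$ (see [5, Ch. 6–7]).

- By the $\ell$-position estimate of Figiel, Tomczak-Jaegermann and Pisier, some $\mathsf T\succ0$ satisfies $\mathbb E\|\mathsf T\xi\|_{\mathcal C}\le\sqrt N$ and $\omega(\mathsf T^{-1}\mathcal C)=O(\sqrt N\log(2N))$.
- By the low $M^*$ estimate, $\mathcal C$ has a central section of dimension at least $N/2$ contained in a ball of radius $O(\omega(\mathcal C)/\sqrt N)$.

Let $\Pi$ be the largest value of $r\sqrt m$ such that an $m$-dimensional orthogonal projection of $A$ contains the centered ball of radius $r$. We claim that $\omega(A)\le\ell_n\Pi$.

Let $\mathcal C$ be a projection of $A$ spanning a space of dimension $N\ge2$, and take $\mathsf T$ as above. Let $E$ be spanned by its top $\lceil N/2\rceil$ eigenvectors, and let $t$ be the smallest of their eigenvalues. Then $t^2P_E\preceq\mathsf T^2$ and $P_{E^\perp}\preceq t^2\mathsf T^{-2}$. The Gaussian mean of a convex function increases with the covariance, so

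$$\mathbb E\|P_E\xi\|_{\mathcal C}\le\sqrt N/t,\qquad\omega(P_{E^\perp}\mathcal C)=O\big(t\sqrt N\log(2N)\big).$$

By the first inequality, the polar of $P_E\mathcal C$ in $E$ has width at most $\sqrt N/t$. It therefore has a section of dimension at least $N/4$ and radius $O(1/t)$. By polarity, a projection of $\mathcal C$ of that dimension contains a ball of radius $\Omega(t)$, so $t\sqrt N=O(\Pi)$. Consequently

$$\omega(\mathcal C)\le\omega(P_E\mathcal C)+O(\Pi\log(2n)).$$

Starting from $A$, we reach dimension one after $O(\log(2n))$ such steps, and there the width is at most $\Pi$. This proves the claim.

Take a projection attaining $\Pi=r\sqrt m$, with orthonormal basis $U$. Let $f(x)=\varphi(U^\top x)$, with $\varphi$ as in the Fact for $\mu=0$ and $L=\tau/m$. Then $f$ has Hessian trace at most $\tau$ and a minimizer in $A$. Moreover,

$$m\sqrt{Lr^2/\varepsilon}=\Pi\sqrt{\tau/\varepsilon}\ge S/\ell_n\ge6m,\qquad m\ge\big(\omega(A)/(\ell_n\operatorname{diam}A)\big)^2.$$

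The first chain shows that $\varepsilon\le Lr^2/32$, and the Fact gives the result. ∎

These lower bounds concern directional derivatives, not arbitrary messages. The exact logarithmic factors and the complexity for $\tau/\mu$ beyond $s^3$ are not settled here.
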